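# When Learning by Nonlinear Diffusion Becomes a Spectral Cut

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines what the LUND clustering algorithm of Maggioni and Murphy computes at long diffusion times when clusters touch, and how long the time must be. For $n$ samples from a $d$-dimensional manifold, under nondegeneracy conditions, LUND becomes a threshold rule for the second eigenfunction $\psi_2$ at time
$$t_2=\frac{2}{d+1}\cdot\frac{\log n}{\log(\lambda_2/\lambda_3)}.$$
The thresholds are the valleys of the function that records the largest density on each level set of $\psi_2$. The constant is optimal in every dimension $d\ge2$: for some distributions a positive fraction of the labels switch at time $(1+o(1))t_2$. The estimated number of clusters has an earlier sharp transition, with constant $1/(2d)$, after which it counts only the modes that are highest on their level set. We also find the sharp time at which the paths followed by the algorithm begin to climb the joint level sets of the first $K\le d$ eigenfunctions all the way to the top.

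## 1. Introduction

Many clustering methods rest on one of two ideas. Mode-based methods send each point uphill to a peak of the density. Spectral methods cut the data along level sets of a few eigenvectors of a random walk.

*Learning by unsupervised nonlinear diffusion* (LUND), due to Maggioni and Murphy (2018), uses both. It links each point to its nearest neighbor of higher density, with nearness measured by the diffusion distance $D_t$. Maggioni and Murphy prove that LUND recovers clusters that are well separated in $D_t$. They also observe that $\psi_2$ dominates $D_t$ as $t\to\infty$, so that LUND should come to resemble spectral clustering with one eigenvector.

Which spectral cut does LUND become, and when? For well-separated clusters the question hardly arises, since all reasonable boundaries agree. For clusters that touch, it asks where the algorithm puts the boundary. Approximating $D_t$ does not settle it, because each label results from a long sequence of comparisons between very small distances.

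### 1.1 Major Contributions and Outline

There are three contributions. First, we *identify the limiting partition* for $t>t_2$ and show that this time cannot be improved. Before $t_2$, LUND keeps a suitably isolated high-density region whole. After $t_2$, it may cut through that region.

Second, we *determine what the LUND estimate of the number of clusters counts*, and locate the time at which this changes.

Third, we *extend the transition to several eigenvectors*. The critical time then involves all of $\lambda_2,\dots,\lambda_{K+1}$. In every result the graph and the density estimate are computed from the sample being clustered.

Section 2 gives background, and Section 3 states the results and compares them with earlier work. Section 4 analyzes the paths followed by LUND, and Section 5 deduces the results on clustering. Examples are constructed in Section 6. Section 7 concludes.

## 2. Background

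### 2.1 Background on Diffusion Distances

Let $X=\{x_i\}_{i=1}^n\subset\mathbb R^D$ and $\mathcal K(x,y)=e^{-|x-y|^2/\sigma^2}$. Let $\mathbf P$ be the row normalization of the matrix $(\mathcal K(x_i,x_j))$, diagonal included, and let $\pi$ be its stationary distribution. Its eigenvalues are $1=\hat\lambda_1>\hat\lambda_2\ge\dots>0$, with right eigenvectors $\hat\psi_\ell$ orthonormal in $\ell^2(\pi)$. For $t\ge1$, the diffusion distance (Coifman and Lafon, 2006) is given by
$$D_t(x,y)^2=\sum_{\ell\ge2}\hat\lambda_\ell^{2t}\big(\hat\psi_\ell(x)-\hat\psi_\ell(y)\big)^2 .$$

### 2.2 Background on LUND

Let $\hat p(x)=\frac1n\sum_i e^{-|x-x_i|^2/\sigma_0^2}$. A sample point is *higher* than another if its value of $\hat p$ is larger. All ties are broken by index.

The *parent* of $x\in X$ is its $D_t$-nearest higher point, and $\rho_t(x)$ is the distance to it. The highest point has no parent, and there $\rho_t(x)=\max_yD_t(x,y)$. The *chain* of $x$ consists of $x$, its parent, the parent of that point, and so on.

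The *score* of $x$ is $\hat p(x)\rho_t(x)$. To form $S$ clusters, LUND selects the $S$ points of largest score, which include the highest point. It labels each $x$ by the first selected point on its chain. With the scores sorted as $\mathcal D_{(1)}\ge\mathcal D_{(2)}\ge\cdots$, the number of clusters is estimated by
$$\hat K=\operatorname*{arg\,max}_{j\le K_{\max}}\ \mathcal D_{(j)}/\mathcal D_{(j+1)}.$$
This is the ratio estimator of Maggioni and Murphy, with the search restricted by a fixed bound $K_{\max}$.

## 3. Data Model and Overview of Main Results

Let $M\subset\mathbb R^D$ be a smooth, compact, connected manifold without boundary, of dimension $d\ge2$. The points $x_i$ are drawn independently from a measure $\mu$ whose density on $M$ lies between two positive constants. The bandwidths $\sigma,\sigma_0$ are fixed. We refer to $p(x)=\int e^{-|x-y|^2/\sigma_0^2}d\mu(y)$ as the density, and to its local maxima as *modes*.

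The operator
$$\mathcal Pg(x)=\frac{\int\mathcal K(x,y)g(y)\,d\mu(y)}{\int\mathcal K(x,y)\,d\mu(y)}$$
has positive eigenvalues $1=\lambda_1>\lambda_2\ge\cdots$ tending to zero. Its eigenfunctions $\psi_\ell$ are smooth, and we normalize them in $L^2$ of the stationary measure. Write $\Psi_j=(\psi_2,\dots,\psi_j)$. Throughout, $2\le K\le d$, the eigenvalues $\lambda_2,\dots,\lambda_{K+1}$ are assumed simple, and $\eta\in(0,1)$ is arbitrary and fixed.

**Definition 3.1.** The level sets of $\Psi_K$ are called *fibers*. The *profile* is the function
$$\bar p_K(a)=\max\{p(x):\Psi_K(x)=a\},\qquad a\in\Psi_K(M).$$
A level $a\in\Psi_K(M)$ is *nondegenerate* if it is a regular value of $\Psi_K$ and $p$ restricts to a Morse function on its fiber.

Nondegenerate levels form an open set. The condition is mild: by the theorems of Sard and Fubini, for almost every linear function added to $p$, almost every level is nondegenerate.

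**Assumption $(A_K)$.** The function $p$ is Morse. For each mode $m$, the value $\Psi_K(m)$ is regular, and $p$ has a unique maximizer on the fiber through $m$.

We call $m$ *visible* if this maximizer is $m$, and *hidden* otherwise. Let $R$ be the number of modes, and let $m_1,\dots,m_S$ be the visible ones. Label $i$ will be the label of a selected point that converges to $m_i$.

"With high probability" (w.h.p.) means with probability tending to one as $n\to\infty$. Constants $c,C$ do not depend on $n$ or $t$. Terms $o(1)$ are uniform over the sample points and times under discussion.

### 3.1 Summary of Main Results

First take $K=2$, assume $(A_2)$, and order the visible modes so that $a_i=\psi_2(m_i)$ increases with $i$. By Lemma 5.2 below, there is a *valley* $b_i\in(a_i,a_{i+1})$ such that $\bar p_2$ decreases strictly on $[a_i,b_i)$ and increases strictly on $(b_i,a_{i+1}]$. Set $b_0=-\infty$, $b_S=\infty$, and
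$$t_2=\frac{2}{d+1}\cdot\frac{\log n}{\log(\lambda_2/\lambda_3)},\qquad t_\#=\frac1{2d}\cdot\frac{\log n}{\log(\lambda_2/\lambda_3)}.$$

**Theorem 3.2.** *Assume $(A_2)$, and suppose nondegenerate levels accumulate at each valley from both sides. Let $\delta>0$. W.h.p., for all $t\ge(1+\eta)t_2$, LUND with $S$ clusters gives label $i$ to every $x\in X$ satisfying*
$$b_{i-1}+\delta\le\psi_2(x)\le b_i-\delta .$$

Before $t_2$, the labels respect high-density regions that $\psi_2$ and $\psi_3$ together can distinguish.

**Theorem 3.3.** *Assume $(A_2)$. Let $p_0$ be a regular value of $p$, and let $H$ be a component of $\{p\ge p_0\}$ whose only critical point is the visible mode $m_i$. Suppose $\Psi_3(H)$ is disjoint from $\Psi_3(\{p\ge p_0\}\setminus H)$. There is a constant $t_0$ such that w.h.p., for all $t_0\le t\le(1-\eta)t_2$, LUND with $S$ clusters gives label $i$ to all of $X\cap H$.*

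When both theorems apply and a valley lies in the interior of $\psi_2(H)$, a positive fraction of the labels therefore change at time $(1+o(1))t_2$. Section 6 shows that this occurs in every dimension $d\ge2$.

The number $S$ need not be known in Theorem 3.2, because $t_\#<t_2$ and the following holds.

**Theorem 3.4.** *Assume $(A_2)$ and $K_{\max}\ge R$. W.h.p.:*

*(a) $\hat K=S$ for all $t\ge(1+\eta)t_\#$.*

*(b) If every mode is the unique maximizer of $p$ on its level set of $\Psi_3$, then $\hat K=R$ for all $1\le t\le(1-\eta)t_\#$.*

In the setting of (b), no fixed diffusion time makes $\hat K$ count a cluster with several modes as one cluster in large samples.

Theorem 3.2 follows from a statement about chains that holds for every $K$. Define
$$\Omega_K=\sum_{j=2}^K\log\frac{\lambda_j}{\lambda_K},\qquad t_K=\frac{\log n}{\Omega_K+\frac{d+K-1}{2}\log\frac{\lambda_K}{\lambda_{K+1}}},\qquad T_K=\frac{\log n}{\Omega_K},$$
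with $T_2=\infty$.

**Theorem 3.5.** *(a) Let $a$ be a nondegenerate level and $\delta>0$. There is a neighborhood $J$ of $a$ for which the following holds w.h.p., for all $(1+\eta)t_K\le t\le(1-\eta)T_K$. Every chain starting in $\Psi_K^{-1}(J)$ reaches $\{p\ge\bar p_K(a)-\delta\}$, and up to and including its first point there, $\Psi_K$ changes by $o(1)$.*

*(b) Let $x_0\in M$ and $a=\Psi_K(x_0)$. Suppose $\{\Psi_K=a,\ p\ge p(x_0)\}$ is the union of compact sets $A\ni x_0$ and $A'$ such that*

- *$\psi_{K+1}(A)\cap\psi_{K+1}(A')=\emptyset$,*
- *$\max_Ap<\bar p_K(a)$, and*
- *$dp,d\psi_2,\dots,d\psi_{K-1}$ are linearly independent on $A$ (for $K=2$, $dp\neq0$).*

*Then there are $\delta>0$ and a neighborhood of $x_0$ for which the following holds w.h.p., for all $1\le t\le(1-\eta)t_K$. Every chain starting in that neighborhood reaches $\{|\Psi_K-a|>\delta\}$ without leaving $\{p<\bar p_K(a)-\delta\}$.*

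Thus after $t_K$ a chain finds the global maximum of the density on its fiber, even if it must jump between distant hills. Before $t_K$, under the hypotheses of (b), it leaves the fiber first. Corollary 5.3 gives the consequence for labels.

Here is the heuristic for the constant when $K=2$. Divide $D_t$ by $\lambda_2^t$, and consider a chain on a ridge of $p$. The nearby higher points whose value of $\psi_2$ differs by at most $s$ fill a cap of depth $s$ and width $\sqrt s$. This cap has volume of order $s^{(d+1)/2}$, so a step along the ridge costs about $n^{-2/(d+1)}$. A jump to another ridge costs about $(\lambda_3/\lambda_2)^t$. The two costs agree at $t_2$. The same caps give the exponent $2/(d+1)$ in the theory of random polytopes (Bárány and Larman, 1988).

### 3.2 Comparisons with Related Clustering Results

#### 3.2.1 Comparison with Guarantees for LUND

The guarantees of Maggioni and Murphy (2018), and their multiscale extension by Murphy and Polk (2021), need the largest within-cluster distance $D_t^{\rm in}$ to be below the smallest between-cluster distance $D_t^{\rm btw}$. In the present model this fails at every time, for every partition into a fixed number (at least two) of clusters. By connectedness and (1) below, $D_t^{\rm btw}\le C\hat\lambda_2^t(\log n/n)^{1/d}$. Some cluster spans a fixed range of $\psi_2$, so $D_t^{\rm in}\ge c\hat\lambda_2^t$.

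Hashemian (2026) relates diffusion distances to density level sets, but for single linkage and under metastability assumptions.

#### 3.2.2 Comparison with Spectral Clustering

Spectral bipartitioning thresholds $\psi_2$, for instance at zero or at the level of smallest normalized cut (Shi and Malik, 2000). The convergence of the eigenvectors is due to von Luxburg et al. (2008). Theorem 3.2 shows that LUND uses a different criterion: between consecutive visible modes, it minimizes the *largest* density on the cut.

Dropping all eigenvectors after $\psi_2$ changes the normalized diffusion distance by $O((\lambda_3/\lambda_2)^t)$ (Nadler et al., 2005). This error vanishes whenever $t\to\infty$. Nevertheless, by Theorem 3.3, $\psi_3$ can decide a positive fraction of the labels until time $t_2$.

#### 3.2.3 Comparison with Density Peak Clustering

With the Euclidean metric, chains are those of Quick Shift (Vedaldi and Soatto, 2008) and density peak clustering (Rodriguez and Laio, 2014). Jiang (2017), Verdinelli and Wasserman (2018), and Tobin and Zhang (2023) analyze the recovery of modes and of regions around them. Lemma 5.1(a) is an estimate of their kind. Arias-Castro and Qiao (2022) and Zhang and Chen (2026) show that related hill-climbing methods recover basins of the gradient flow.

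In these works the metric is fixed. Here it degenerates as $n$ grows, and the limiting clusters need not be basins of any gradient flow of $p$.

## 4. Analysis of Chains

### 4.1 Uniform Estimates

Extend the eigenvectors to $M$ by
$$\hat\psi_\ell(x)=\frac{\sum_i\mathcal K(x,x_i)\hat\psi_\ell(x_i)}{\hat\lambda_\ell\sum_i\mathcal K(x,x_i)} .$$
We use two published results.

- For a continuous symmetric kernel bounded away from zero on a compact space, $\hat\lambda_\ell\to\lambda_\ell$ almost surely for each positive eigenvalue, counted with multiplicity. If $\lambda_\ell$ is simple, then $\hat\psi_\ell\to\psi_\ell$ uniformly after a choice of signs (von Luxburg et al., 2008, Section 5).
- A bounded subset of $C^m(M)$ has metric entropy $O(\zeta^{-d/m})$ at scale $\zeta$ in the uniform norm (Kolmogorov and Tikhomirov, 1959).

Fix $L$. Since $\pi_i\asymp1/n$, we have $\frac1n\sum_i|\hat\psi_\ell(x_i)|\le C$. The extension formula then gives deterministic constants $C_m$ such that, w.h.p., the functions $\hat p,\hat\psi_2,\dots,\hat\psi_L$ have $C^m$ norms at most $C_m$ for all $m$. By interpolation, $\hat p\to p$ and $\hat\psi_j\to\psi_j$ in $C^2$ for $j\le K+1$. In particular, $p$ never falls by more than $o(1)$ along a chain.

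Let $\mathcal F_L$ be the class of all tuples $(q,\varphi_2,\dots,\varphi_L)$ obeying these bounds. Since $m$ is arbitrary, each subset of $\mathcal F_L$ contains an $n^{-6}$-net of itself of size $\exp(n^{o(1)})$. Union bounds over such nets will handle the dependence of the metric on the sample.

The function $x\mapsto n\mathbf P(x,x_i)$ is uniformly Lipschitz, so $D_1(x,y)\le C|x-y|$. Comparing each term with its value at $t=1$ gives, for fixed $j$, w.h.p.,
$$\sum_{\ell>j}\hat\lambda_\ell^{2t}\big(\hat\psi_\ell(x)-\hat\psi_\ell(y)\big)^2\le C\hat\lambda_{j+1}^{2t}|x-y|^2\qquad(t\ge1).\tag{1}$$

**Lemma 4.1.** *Fix $\beta>0$. W.h.p. the following holds for all $x\in X$ and $s_1,\dots,s_K\in[n^{-3},n]$. If the set*
$$\{y:\ \hat p(y)\ge\hat p(x)+n^{-3},\ |y-x|\le s_1,\ |\hat\psi_j(y)-\hat\psi_j(x)|\le s_j\text{ for }2\le j\le K\}$$
*has measure at least $n^{\beta-1}$, then $x$ has a parent, and for all $t\ge1$,*
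$$\rho_t(x)\le C\Big(\hat\lambda_{K+1}^ts_1+\sum_{j=2}^K\hat\lambda_j^ts_j\Big).$$

*Proof.* Round each $s_j$ up to a power of two, leaving $O((\log n)^K)$ choices. For a member of a net of $\mathcal F_K$, let $V$ be the set of $y$ with $q(y)\ge q(x)+n^{-3}/2$, $|y-x|\le s_1$, and $|\varphi_j(y)-\varphi_j(x)|\le2s_j$. Given $x$, this set is deterministic. The probability that it has measure at least $n^{\beta-1}$ and misses the other sample points is at most $e^{-n^\beta/2}$. By a union bound, w.h.p. this never happens.

For the net member closest to the empirical tuple, $V$ contains the set in the statement. Any sample point $y\in V$ is higher than $x$ and has $|\hat\psi_j(y)-\hat\psi_j(x)|\le3s_j$. Apply (1). ∎

### 4.2 Before the Critical Time

**Lemma 4.2.** *Suppose $dp,d\psi_2,\dots,d\psi_{K-1}$ are linearly independent on a compact set $A$. W.h.p., for $1\le t\le(1-\eta)t_K$, each $x\in X\cap A$ has a parent, and the step to it changes $\Psi_{K+1}$ by $o(1)$.*

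*Proof.* Put $\gamma=\eta/(2d)$, $s_j=n^{-\gamma}(\hat\lambda_{K+1}/\hat\lambda_j)^t$ for $2\le j\le K$, and $s=s_K=\max_js_j$. Take a chart centered at $x$ whose first $K-2$ coordinates are $\hat\psi_j-\hat\psi_j(x)$ for $2\le j<K$. Call the other coordinates $z\in\mathbb R^{d-K+2}$. These charts can be chosen with uniform size and uniform $C^2$ bounds.

Bound the first coordinates by the corresponding $s_j$. For $|z|\le2\sqrt s$, Taylor's formula gives
$$\hat p(y)-\hat p(x)=\langle b,z\rangle+O(s),\qquad \hat\psi_K(y)-\hat\psi_K(x)=\langle b',z\rangle+O(s),$$
where $|b'|\le C$, and $|b|\ge c$ by linear independence.

The set $\{|z|\le\sqrt s,\ |\langle b',z\rangle|\le s\}$ is symmetric and has volume at least $cs\cdot s^{(d-K+1)/2}$. Keep the half on which $\langle b,z\rangle\ge0$, and translate it by $C's\,b/|b|$ for a large constant $C'$. On the resulting region,
$$\hat p(y)\ge\hat p(x)+s,\qquad|\hat\psi_K(y)-\hat\psi_K(x)|\le Cs,\qquad|y-x|\le C\sqrt s .$$
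By the definition of $t_K$, its measure is at least
$$c\,s^{(d-K+1)/2}\prod_{j=2}^Ks_j\ \ge\ n^{-\gamma d-(1-\eta)-o(1)}=n^{-1+\eta/2-o(1)}.$$
In particular each $s_j\ge n^{-2}$. Lemma 4.1 gives $\rho_t(x)\le Cn^{-\gamma/2}\hat\lambda_{K+1}^t$. Finally, $D_t(x,y)\ge\hat\lambda_{K+1}^t|\hat\psi_j(x)-\hat\psi_j(y)|$ for $j\le K+1$. ∎

*Proof of Theorem 3.5(b).* Enlarge $A,A'$ to compact neighborhoods $A_1,A_1'$ that retain the three listed properties. Choose $\delta$ so that $p<\bar p_K(a)-\delta$ on $A_1$ and
$$\{|\Psi_K-a|\le2\delta,\ p\ge p(x_0)-2\delta\}\subset A_1\cup A_1'.$$
Start a chain in $A_1\cap\{p\ge p(x_0)-\delta\}$. Suppose its current point lies in $A_1$ and has $|\Psi_K-a|\le\delta$. By Lemma 4.2 this point has a parent, which lies in $A_1\cup A_1'$. The parent is not in $A_1'$, because $\psi_{K+1}$ changes by $o(1)$. The chain is finite, so it reaches $|\Psi_K-a|>\delta$ without leaving $A_1$. ∎

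### 4.3 After the Critical Time

Fix $a$ and $\delta$ as in Theorem 3.5(a), and let $k=K-1$. We will show that, below the top of the fiber, a chain gains density much faster than it accumulates diffusion distance.

**Geometry near the fiber.** For $(q,\varphi)$ close to $(p,\Psi_K)$ in $C^2$, where $\varphi=(\varphi_2,\dots,\varphi_K)$, let $Z$ be the orthogonal projection of $\nabla q$ onto $\ker d\varphi$. Choose small concentric balls $J\Subset J'\Subset J''$ about $a$, and put $U=\Psi_K^{-1}(J')$. For all $(q,\varphi)$ in a sufficiently small fixed $C^2$ neighborhood $\mathcal N$ of $(p,\Psi_K)$, the map $\varphi$ is a submersion on $\Psi_K^{-1}(J'')$, with uniform bounds. The field $Z$ is bounded in $C^1$ there. Its flow preserves $\varphi$, so trajectories from $U$ remain in $\Psi_K^{-1}(J'')$.

Moreover, for all $c_j$ and all $s_j,v>0$,
$$\mu\{y\in U:\ |\varphi_j(y)-c_j|\le s_j\text{ for }2\le j\le K,\ |Z(y)|\le v\}\le Cv^{d-k}\prod_{j=2}^Ks_j.\tag{2}$$
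Indeed, near each of the finitely many critical points of $p$ on the fiber, nondegeneracy makes $\varphi$ and the $d-k$ components of $Z$ a coordinate system. This persists uniformly over $\mathcal N$. Elsewhere in $U$ we have $|Z|\ge c$, so that part contributes only when $v\ge c$, and then at most $C\prod s_j$.

**Parameters.** For $(1+\eta)t_K\le t\le(1-\eta)T_K$, measure lengths by $\mathsf d=D_t/\hat\lambda_K^t$, and write $\rho=\rho_t/\hat\lambda_K^t$. Put
$$w_\ell=(\hat\lambda_\ell/\hat\lambda_K)^t,\qquad\Pi=w_2\cdots w_K,\qquad\theta=\frac{\eta}{16d},\qquad\epsilon=\max\big\{w_{K+1},\,(\Pi n^{\theta-1})^{1/k}\big\}.$$
W.h.p., the bounds on $t$ give $1\le\Pi\le n^{1-\eta/2}$ and $w_{K+1}^{(d+k)/2}/\Pi\le n^{-1-\eta/2}$. It follows that
$$\epsilon^k/\Pi\ge n^{\theta-1},\qquad\epsilon^{(d+k)/2}/\Pi\le n^{-1-\theta}.\tag{3}$$
The second inequality is immediate if $\epsilon=w_{K+1}$. Otherwise $\epsilon^k/\Pi=n^{\theta-1}$ and $\epsilon\le n^{-\eta/(4d)}$, so $\epsilon^{(d-k)/2}\le n^{-2\theta}$, which proves it. With $\alpha=\theta/d$, the two inequalities imply $n^{-1}\le\epsilon\le n^{-4\alpha}$.

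Let $x\in X\cap U$ have $p(x)<\bar p_K(a)-\delta$. We have $p>\bar p_K(a)-\delta/2$ in a fixed neighborhood of a maximizer on the fiber over $a$. If $J''$ is small enough, the points $y$ of this neighborhood with $|\hat\psi_j(y)-\hat\psi_j(x)|\le\epsilon/w_j$ for $2\le j\le K$ have measure at least $c\epsilon^k/\Pi$. By (3) and Lemma 4.1 with $s_1=\operatorname{diam}M$, the point $x$ has a parent and
$$\rho(x)\le C_1\epsilon.\tag{4}$$

Since $\lambda_\ell\to0$ and $t\ge c\log n$, we can fix $L>K$ such that w.h.p. $w_{L+1}\le n^{-4}$. Then fix $\beta>0$ with $(3L+1)\beta<\alpha/2$, and set
$$B=\lceil n^\beta\rceil,\qquad G=2(B+1),\qquad N=n^{3\beta},\qquad r_i=n^{-3}G^i .$$

The next lemma is the main estimate. Among nearby points of nearly equal density, few are far from their parents.

**Lemma 4.3.** *W.h.p., for all $t$ in the stated range and all $x\in X\cap U$:*

*(a) At most $B$ points $y\in X\cap U$ have $\mathsf d(x,y)\le n^{-2}$.*

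*(b) For each $r=r_i\le C_1\epsilon$, at most $B$ points $y\in X\cap U$ satisfy*
$$\rho(y)>r,\qquad\mathsf d(x,y)\le Nr,\qquad|\hat p(y)-\hat p(x)|\le Nr .$$

*Proof.* Call a *model* a tuple in $\mathcal F_L$ with $(q,\varphi)\in\mathcal N$, together with numbers $w_2,\dots,w_K\in[1,n]$, $\epsilon\in[n^{-1},1]$ and $w_{K+1},\dots,w_L\in[0,\epsilon]$ that satisfy (3). Each model defines a map $\Phi=(w_\ell\varphi_\ell)_{\ell=2}^L$.

Take a deterministic $n^{-6}$-net of models, of size $\exp(n^{o(1)})$. W.h.p. the empirical objects form a model for each $t$ in the range. By (1), the closest net member satisfies
$$\big|\mathsf d(x,y)-|\Phi(x)-\Phi(y)|\big|\le Cn^{-4},\qquad\|\hat p-q\|_\infty\le n^{-6}.\tag{5}$$

Fix a net member, a scale $r=r_i\le2C_1\epsilon$, and a point $x\in U$. Define
$$V(y)=\{z:\ |\Phi(z)-\Phi(y)|\le r/2,\ q(z)\ge q(y)+r\},$$
$$E(x)=\{y\in U:\ |\Phi(y)-\Phi(x)|\le2Nr,\ |q(y)-q(x)|\le2Nr,\ \mu(V(y))\le n^{\beta-1}\}.$$
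The set $E(x)$ is an analogue of the wet part of a convex body studied by Bárány and Larman (1988). We claim that $\mu(E(x))\le1/n$ for large $n$.

Let $v=(n^\alpha\epsilon)^{1/2}$. By (2) and (3), the part of $E(x)$ on which $|Z|\le v$ has measure at most
$$C\frac{(N\epsilon)^k}{\Pi}(n^\alpha\epsilon)^{(d-k)/2}\le CN^kn^{\alpha(d-k)/2}n^{-1-\theta}\le Cn^{-1-\theta/2}.$$

Divide the rest of $E(x)$ into at most $CN^L$ measurable pieces, each having image of diameter at most $r/4$ under $(\Phi,q):M\to\mathbb R^L$. Let $Q$ be one piece, let $y\in Q$, and let $F_\tau$ be the flow of $Z$.

For $\tau\le1$, the flow changes measures and the value of $|Z|$ by bounded factors. Since $q$ increases at rate $|Z|^2$, each point of $Q$ gains at least $cv^2\tau$ in $q$. The flow fixes $\varphi_2,\dots,\varphi_K$, so it moves $\Phi$ by at most $C\epsilon\tau$.

Choose $\tau_0=c'r/\epsilon\le1$ so that this movement is at most $r/4$ up to time $\tau_0$. Choose $\Delta=C'r/v^2$ so that the gain is at least $2r$ from time $\Delta$ on. As $q$ varies by at most $r/4$ on $Q$, we have $F_\tau(Q)\cap Q=\emptyset$ and $F_\tau(Q)\subset V(y)$ for $\Delta\le\tau\le\tau_0$. Thus the sets $F_{j\Delta}(Q)$, for $1\le j\le\tau_0/\Delta$, are disjoint subsets of $V(y)$. There are at least $cn^\alpha$ of them, so $\mu(Q)\le Cn^{\beta-1-\alpha}$. Summing over the pieces gives at most $Cn^{-1-\alpha/2}$, and the claim follows.

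Now let $x$ be a sample point and condition on it. The probability that $E(x)$ contains $B$ other sample points is at most $1/B!$. For each sample point $y$, the probability that $\mu(V(y))>n^{\beta-1}$ and $V(y)$ misses $X$ is at most $e^{-n^\beta/2}$. W.h.p. neither event occurs for any net member, scale or sample point.

Use the net member in (5), and recall that $r\ge n^{-3}$. If $\rho(y)>r$, then $V(y)$ misses $X$, and hence $\mu(V(y))\le n^{\beta-1}$. Every point counted in (b) therefore lies in $E(x)$, which proves (b).

For (a), the set $\{y\in U:|\Phi(y)-\Phi(x)|\le2n^{-2}\}$ has measure at most $Cn^{-2}$. The same union bound applies. ∎

For a segment $y_0,\dots,y_m$ of a chain, its *length* is $\sum_{j<m}\rho(y_j)$ and its *gain* is $\hat p(y_m)-\hat p(y_0)$.

**Lemma 4.4.** *On the event of Lemma 4.3, a segment whose steps all start in $U$ and have size at most $C_1\epsilon$ has length at most $Cn^{-\beta}$.*

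*Proof.* Let $I$ be the first index with $r_I>C_1\epsilon$, so $I\le3/\beta+1$. Put $\kappa_i=4iBG/N$, which is $O(n^{-\beta})$ for $i\le I$. We show by induction on $i\le I$ that a segment of gain $g$, whose steps start in $U$ and have size at most $r_i$, has length at most
$$\kappa_ig+2Br_i.\tag{6}$$

If $i=0$, the segment has fewer than $n$ steps, so it stays within $n^{-2}$ of its first point. By Lemma 4.3(a) it has at most $B$ steps, and (6) holds.

Suppose (6) holds for some $i<I$, and consider a segment with steps of size at most $r_{i+1}$. Call a step *long* if it exceeds $r_i$. Cut the segment at the starting points of the long steps numbered $B+1,2B+1,\dots$. Each piece has at most $B$ long steps and at most $B+1$ runs of other steps. A piece of gain $g'$ therefore has length at most
$$\kappa_ig'+2B(B+1)r_i+Br_{i+1}=\kappa_ig'+2Br_{i+1}.$$

Every piece but the last contains, counting its endpoint, $B+1$ points of $U$ with $\rho>r_i$. If such a piece had $g'\le Nr_i/2$, its length would be at most $Nr_i$. This would contradict Lemma 4.3(b) at its first point. Hence $2Br_{i+1}\le(4BG/N)g'$ for these pieces. Summing over all pieces proves (6) for $i+1$.

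Finally take $i=I$. We have $g\le1$ and $2Br_I\le2BGC_1\epsilon\le Cn^{2\beta-4\alpha}\le Cn^{-\beta}$. ∎

*Proof of Theorem 3.5(a).* Follow a chain from $\Psi_K^{-1}(J)$ to its first point outside $U\cap\{p<\bar p_K(a)-\delta\}$. Such a point exists, since every sample point of that set has a parent. By (4) and Lemma 4.4, this segment has length at most $Cn^{-\beta}$. As $w_j\ge1$ for $j\le K$, the value of $\Psi_K$ changes by $o(1)$ along it. The last point is therefore still in $U$, so it satisfies $p\ge\bar p_K(a)-\delta$. ∎

## 5. Guarantees for Unsupervised Learning

### 5.1 Selection of Modes

Assume $(A_K)$. Fix small disjoint coordinate balls $O_m$ about the modes, on which $p$ is strongly concave. Let $\hat m$ be the highest sample point in $O_m$, so that $\hat m\to m$. Put $h_n=(\log n/n)^{1/d}$. Since $\hat p$ lies between two positive constants, scores are comparable to $\rho_t$, which is at most $C\hat\lambda_2^t$ by (1).

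**Lemma 5.1.** *W.h.p., for all $t\ge1$:*

*(a) Every sample point other than the points $\hat m$ has a parent, and $\rho_t\le C\hat\lambda_2^th_n$ there.*

*(b) If $m$ is hidden, then $\rho_t(\hat m)\le C(\hat\lambda_2^th_n+\hat\lambda_{K+1}^t)$.*

*(c) If $2\le j\le K+1$ and $m$ is the unique maximizer of $p$ on its level set of $\Psi_j$, then $\rho_t(\hat m)\ge c\hat\lambda_j^t$.*

*(d) If $K=2$ and $m$ is visible, every chain starting in a certain fixed neighborhood of $m$ reaches $\hat m$ without leaving $O_m$.*

*Proof.* W.h.p. every ball of radius $r=Ch_n$ contains a sample point. Also, $\hat p$ has one critical point near each critical point of $p$, with nearly the same Hessian, and no others.

(a) Suppose $x$ is farther than $C'r$ from the local maxima of $\hat p$, where $C'$ is large. We find a ball of radius $r$, within distance $O(r)$ of $x$, on which $\hat p>\hat p(x)$.

If $|\nabla\hat p(x)|$ exceeds a large multiple of $r$, center the ball at distance $2r$ along the gradient. Otherwise $x$ is near a critical point that is not a maximum. Choose a unit vector $e$ on which the Hessian is at least $c$, with sign such that $\langle\nabla\hat p(x),e\rangle\ge0$. The directions near $e$ with nonnegative derivative contain a cone of fixed aperture. The function $\hat p$ increases strictly along this cone for a fixed distance, and the cone contains the required ball.

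It follows that $\hat m$ lies within $C'r$ of the maximum of $\hat p$ in $O_m$. It is then a higher neighbor, within distance $2C'r$, of each remaining point near that maximum. Apply (1) with $j=1$.

(b) The fiber through $m$ contains a point $z$ with $p(z)>p(m)$. The level is regular, so some $z'=z+o(1)$ has $\hat\psi_j(z')=\hat\psi_j(\hat m)$ for all $j\le K$. Take a sample point within $r$ of $z'$, and apply (1).

(c) Any sample point higher than $\hat m$ lies outside $O_m$ and has $p\ge p(m)-o(1)$. By compactness and uniqueness, its value of $\Psi_j$ differs from $\Psi_j(m)$ by at least $c$. If there is no higher point, then $\rho_t(\hat m)\ge c\hat\lambda_2^t$, since $\psi_2$ is not constant.

(d) Choose $\delta$ so that $\{|\psi_2-\psi_2(m)|\le2\delta,\ p\ge p(m)-2\delta\}\subset O_m$. Choose $\delta'\le\delta$ so that $|\psi_2-\psi_2(m)|\le\delta$ on $O_m\cap\{p\ge p(m)-2\delta'\}$. A chain from $O_m\cap\{p>p(m)-\delta'\}$ keeps $p\ge p(m)-2\delta'$. By (a), each of its steps from $O_m\setminus\{\hat m\}$ changes $\psi_2$ by $o(1)$, and so ends in $O_m$. ∎

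For $K=2$, parts (a)–(c) give a constant $t_0$ such that the $S$ selected points are $\hat m_1,\dots,\hat m_S$ for all $t\ge t_0$. If $t\ge t_2$, every step from an unselected point changes $\psi_2$ by $o(1)$.

### 5.2 Labels

**Lemma 5.2.** *Under $(A_2)$, the valleys described in Section 3.1 exist.*

*Proof.* The profile is upper semicontinuous. If $a$ is a local maximum of $\bar p_2$, a maximizer on its fiber is a visible mode, so $a$ is one of the $a_i$. Hence, on any closed subinterval of $[a_i,a_{i+1}]$, the maximum of $\bar p_2$ is attained only at endpoints. Thus $\bar p_2$ is strictly quasiconvex there. It decreases strictly to the left of some $b_i\in[a_i,a_{i+1}]$ and increases strictly to the right.

Each $a_i$ is a local maximum of $\bar p_2$, by compactness and uniqueness of the maximizer. The profile is continuous at $a_i$, since this value is regular. So $b_i$ is not an endpoint. ∎

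*Proof of Theorem 3.2.* Let $i<S$. Choose a nondegenerate level $a$ and a number $a'$ with
$$\max(a_i,b_i-\delta)<a<a'<b_i,$$
and put $\delta'=(\bar p_2(a)-\bar p_2(a'))/2>0$. Follow a chain from a point with $\psi_2\le b_i-\delta$ up to its first selected point. Each step changes $\psi_2$ by $o(1)$.

Suppose this segment reaches $\{\psi_2\ge a'\}$. Let $y$ and $y'$ be its first points with $\psi_2\ge a$ and $\psi_2\ge a'$. Then $\psi_2(y)=a+o(1)$ and $\psi_2(y')\in[a',b_i)$. By Theorem 3.5(a) applied at $y$, the chain attains $p\ge\bar p_2(a)-\delta'$ before $y'$. Therefore
$$p(y')\ge\bar p_2(a)-\delta'-o(1)>\bar p_2(a')\ge\bar p_2(\psi_2(y')),$$
which contradicts the definition of the profile. The label is thus at most $i$.

Symmetrically, points with $\psi_2\ge b_{i-1}+\delta$ have label at least $i$. ∎

*Proof of Theorem 3.3.* Lower $p_0$ slightly to $p_0'$. The component $H'\supset H$ of $\{p\ge p_0'\}$ satisfies the same hypotheses, and the only selected point in $H'$ is $\hat m_i$. Chains from $H$ remain in $\{p\ge p_0'\}$.

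Apply Lemma 4.2 to $H'$ with the open neighborhood of Lemma 5.1(d) removed. Every sample point of this set has a parent, and the step changes $\Psi_3$ by $o(1)$, so the parent lies in $H'$. The chain therefore enters the removed neighborhood without leaving $H'$, and then reaches $\hat m_i$. ∎

For larger $K$, LUND keeps whole the high regions of the profile $\bar p_K$.

**Corollary 5.3.** *Assume $(A_K)$ with $K\ge3$. Let $a$ be a nondegenerate level whose connected component in $\{\bar p_K\ge\bar p_K(a)\}$ contains $\Psi_K(m_i)$ for exactly one $i$. There is a neighborhood $J$ of $a$ such that w.h.p., whenever*
$$(1+\eta)t_K\le t\le(1-\eta)\frac{\log n}{d\log(\lambda_2/\lambda_K)},$$
*LUND with $S$ clusters gives label $i$ to all of $X\cap\Psi_K^{-1}(J)$.*

For small $\eta$, this range is nonempty if $(\lambda_2/\lambda_K)^2\le\lambda_K/\lambda_{K+1}$, that is, if there is a pronounced gap after $\lambda_K$.

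*Proof.* In this range $t\le(1-\eta)T_K$ and $\hat\lambda_2^th_n+\hat\lambda_{K+1}^t=o(\hat\lambda_K^t)$. By Lemma 5.1, the selected points are $\hat m_1,\dots,\hat m_S$, and all other steps change $\Psi_K$ by $o(1)$.

The set $\{\bar p_K\ge\bar p_K(a)\}$ is compact. Hence the component of $a$ has a bounded open neighborhood $V$ whose boundary misses this set and whose closure contains no $\Psi_K(m_l)$ with $l\ne i$. For small $\delta$, the boundary $\partial V$ is at positive distance from $\{\bar p_K\ge\bar p_K(a)-2\delta\}$.

By Theorem 3.5(a), a chain starting with $\Psi_K$ near $a$ attains $p\ge\bar p_K(a)-\delta$ while $\Psi_K$ remains in $V$. After that it cannot cross $\partial V$ by steps of size $o(1)$. Its first selected point is therefore $\hat m_i$. ∎

### 5.3 The Number of Clusters

*Proof of Theorem 3.4.* Divide all distances and scores by $\hat\lambda_2^t$. We first show that, uniformly in $t\ge1$,
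$$\mathcal D_{(K_{\max}+1)}\ge n^{-1/d-o(1)}.\tag{7}$$

Let $m$ be a visible mode. Since $d\psi_2(m)\ne0$, there is a sample point $x$ within $Ch_n\log n$ of $\hat m$ with $|\hat\psi_2(x)-\hat\psi_2(\hat m)|\ge ch_n\log n$. By Lemma 5.1(d), its chain reaches $\hat m$ inside $O_m\cap\{\hat p\ge\hat p(x)\}$. By strong concavity this set lies in a ball of radius $Ch_n\log n$. W.h.p. every such ball contains at most $C(\log n)^{d+1}$ sample points.

The steps from $x$ to $\hat m$ have total length at least $ch_n\log n$, and each has length at most $Ch_n$. Those shorter than $h_n(\log n)^{-d-1}$ contribute at most $Ch_n$ in all. So at least $c\log n$ steps are not that short, which proves (7).

Put $w=(\hat\lambda_3/\hat\lambda_2)^t$.

(a) By Lemma 5.1, the first $S$ scores are of order one, and the rest are at most $Cu$, where $u=\max(w,h_n)$. The ratio at index $S$ is at least $c/u$. Earlier ratios are bounded, and by (7) later ones are at most $un^{1/d+o(1)}$. For $t\ge(1+\eta)t_\#$ we have $u^2\le n^{-(1+\eta/2)/d}$. The ratio at $S$ is therefore the largest.

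(b) Now $w^2\ge n^{-(1-\eta/2)/d}$. By Lemma 5.1, the $R$ points $\hat m$ have scores between $cw$ and $C$, and all other scores are at most $Ch_n$. The ratio at index $R$ is at least $cw/h_n$. Earlier ratios are at most $C/w$, and by (7) later ones are $n^{o(1)}$. The ratio at $R$ is therefore the largest. ∎

## 6. Examples

We show that all the transitions occur. The first step is to prescribe the density and the eigenfunctions independently.

**Lemma 6.1.** *There is an ellipsoid $M=\{(u_1\xi_1,\dots,u_{d+1}\xi_{d+1}):\xi\in\mathbb S^d\}$ with the following property. For each smooth $\phi$ on $\mathbb S^d$, one can choose $\mu,\sigma,\sigma_0$ so that $\lambda_2,\dots,\lambda_{d+2}$ are simple and $(p,\psi_2,\dots,\psi_{d+2})$ is arbitrarily close in $C^2$ to $(\phi,\xi_1,\dots,\xi_{d+1})$, after an increasing affine rescaling of each function.*

*Proof.* Take $u_1>\dots>u_{d+1}>0$, and let $\mu_0$ be normalized surface measure. In the variable $\xi$, its density is proportional to $u_{d+1}(\sum_j\xi_j^2/u_j^2)^{1/2}$, which lies between $|\xi_{d+1}|$ and $1$. The covariance matrix of $\mu_0$ is therefore diagonal, with $j$th entry in $[c_du_j^2,u_j^2]$. If the $u_j$ decrease fast enough, so do these entries.

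For $\mu=\mu_0$ and $\sigma\to\infty$, expanding the kernel gives, in $C^2$,
$$\mathcal Pg(x)=\text{constant}+2\sigma^{-2}\big\langle x,\operatorname{Cov}_{\mu_0}(y,g(y))\big\rangle+O(\sigma^{-4}\|g\|_\infty).$$
Modulo constants, $\sigma^2\mathcal P/2$ thus converges in norm to an operator of rank $d+1$. Its nonzero eigenvalues are simple, with eigenfunctions $\xi_1,\dots,\xi_{d+1}$ in decreasing order. Fix a large $\sigma$.

Next take $d\mu\propto(1+\tau\phi)\,d\mu_0$, with $\tau>0$ small enough that these eigenpairs change very little. Finally, $(\pi\sigma_0^2)^{-d/2}p$ converges in $C^2$ to the density of $\mu$ as $\sigma_0\to0$. Fix a small $\sigma_0$. ∎

The properties checked below are stable under small $C^2$ perturbations, so it suffices to check them for $\phi$ and the $\xi_j$.

### 6.1 Two Tilted Hills

Let $2\le K\le d$ and $\vartheta=\pi/10$, and set
$$z=\sin\vartheta\,e_{K-1}+\cos\vartheta\,e_K,\qquad x_0=-\sin\vartheta\,e_{K-1}+\cos\vartheta\,e_K .$$
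Let $\phi$ be $\langle\xi,z\rangle^2$ plus a small generic quadratic form. Then $\phi$ is Morse on the sphere, on the fiber through $x_0$, and on $\{\xi_1=0\}$. It has exactly two modes, near $\pm z$. The set $\{\phi\ge\cos^23\vartheta\}$ consists of two caps $H\ni z$ and $-H$, on which $\xi_K$ has opposite signs.

The point $x_0$ is interior to $H$ and lies on the same fiber as $-z$. On that fiber, the part of $\{\phi\ge\phi(x_0)\}$ in $H$ is confined to a small neighborhood of $x_0$. There $\phi\approx\cos^22\vartheta<1$, and $d\phi,d\xi_1,\dots,d\xi_{K-2}$ are independent. Both parts of Theorem 3.5 apply, so $t_K$ is sharp for every $2\le K\le d$.

For $K=2$, both modes are visible. The profile is even, so its valley is at $0$, a nondegenerate level in the interior of $\xi_1(H)$. By Theorems 3.2 and 3.3, all sample points in a fixed neighborhood of $x_0$ are clustered with $z$ for $t_0\le t\le(1-\eta)t_2$, and with $-z$ for $t\ge(1+\eta)t_2$. The selected points are the same on both sides of the transition.

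### 6.2 A Hidden Mode

Let $\phi$ be $\xi_2^2+\xi_2$ plus a small generic linear function. Its only modes are near $e_2$ and $-e_2$, with values near $2$ and $0$. The level set of $\xi_1$ through the lower mode passes near $e_2$, so that mode is hidden. The level set of $(\xi_1,\xi_2)$ through either mode lies in a small neighborhood of it.

Both parts of Theorem 3.4 apply, with $R=2$ and $S=1$. Thus $\hat K$ drops from $2$ to $1$ at time $(1+o(1))t_\#$.

## 7. Conclusions and Future Work

When clusters touch, the diffusion time determines which population partition LUND estimates. At $t_\#$ the algorithm stops counting modes that lie below a higher point on the same level set of $\psi_2$. At $t_2$ its boundaries become the level sets of $\psi_2$ at the valleys of the profile.

Several questions remain. Below $t_2$ we have identified the labels on isolated hills, but not the whole partition. For $K\ge3$ the time $t_K$ is sharp for the behavior of chains, but we have not shown that the upper ends of the time ranges are optimal. It would also be useful to treat shrinking bandwidths, for which eigenvalue ratios tend to one, and domains with boundary, where the caps that govern the transition change shape.
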